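\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\cocl}{\overline{co}}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Projected Dynamical Systems with One Time-varying Constraint:\\ How Far the Rank Condition Can Be Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hauswirth et al.\ obtain solutions of time-varying projected dynamical systems when the constraints are Lipschitz in time and their gradients have full rank. For a single inequality constraint, we ask how degenerate a loss of rank may be if it is confined to a null set of times. Consider $\phi(x)\le c(t)$ with $\phi$ smooth. Solutions exist near an isolated critical point, for all such Lipschitz limits $c$ and all bounded vector fields that are Lipschitz in the state, if and only if the point is not a local minimum and some Lipschitz function decreases at least at unit rate along the steepest descent curves of $\phi$. For analytic $\phi$ with Hessian corank at most two, we turn this into a geometric test. Local minima aside, every simple singularity passes the test except $E_7$. The rank condition, which says that the Milnor number is zero, can thus be relaxed to Milnor number six, but not seven. If the shape of the constraint varies as well, the threshold is one. Two polynomial examples with a linear cost exhibit, in finite time, a trajectory of infinite length in $\bbR^2$ and an escape to infinity in $\bbR^3$.
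\end{abstract}

\section{Introduction}

In feedback optimization, a controller drives a plant toward an optimal steady state while the plant enforces its own constraints. These constraints move. In a power grid, for instance, demand and available generation change constantly, and one can hardly assume more than Lipschitz continuity of such signals. Hauswirth, Suboti\'c, Bolognani, Hug and D\"orfler~\cite{source} model the closed loop as a projected dynamical system on a time-varying domain. They show that Krasovskii solutions exist if the domain is \emph{forward Lipschitz continuous}, that is, if it recedes at bounded speed. They derive this property from a rank condition on the constraint gradients, and they leave open a description of the regimes in which the rank drops and trajectories are lost.

The rank condition is demanding because it must hold at every instant. Consider one constraint
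\begin{equation}\label{eq:limit}
\phi(x)\le c(t).
\end{equation}
A limit $c$ that crosses a critical value of $\phi$ violates the condition, and no small perturbation removes the crossing. However, if $\phi$ has finitely many critical values, then for all but countably many offsets $a$ the limit $c+a$ satisfies the rank condition at \emph{almost every} time. We investigate when this weaker property suffices.

Our first result, Theorem~\ref{thm:char}, characterizes the isolated critical points at which it does, in any dimension. Theorem~\ref{thm:ade} decides the criterion for analytic functions of corank at most two. Apart from local minima, where part of the domain vanishes, exactly one of Arnold's simple singularities fails:
\[
E_7:\qquad \phi(s,y)=y^3-s^3y .
\]
This function has a ridge and a valley that are tangent at the origin. Lowering the limit pushes the state inward along the ridge and outward along the valley. At distance $r$ from the origin, crossing between the two takes time of order $r^{3/2}$, while a round trip has length of order $r$. The state can therefore travel an infinite distance in finite time. Theorem~\ref{thm:morse} treats general Lipschitz dependence on time, where only nondegenerate critical points that are not minima are tolerable.

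The positive results are not covered by the existence theorems known to us. For $\phi(x)=-x^2$ and the Lipschitz limit $c(t)=-t^2\sin^2(1/t)$, the domain $\{|x|\ge|t\sin(1/t)|\}$ recedes by an infinite total amount and is not uniformly prox-regular. Classical results on sweeping processes and viability require the total recession to be finite~\cite{moreau,fpr,edmond}. Krej\v{c}\'{\i}, Monteiro and Recupero allow rough inputs~\cite{kmr1} or moving sublevel sets~\cite{kmr2}, but assume uniform prox-regularity. The closest work is that of Daniilidis and Drusvyatskiy~\cite{tame}, who allow critical values and prove that bounded trajectories have finite length. They have no vector field, and their domain is definable jointly in state and time. Bivas and Ribarska~\cite{bivas} include a vector field, for domains that are jointly definable and Lipschitz. Here the signal $c$ need not be definable, and finite length then depends on the singularity.

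Section~\ref{sec:prelim} introduces \emph{Lipschitz potentials} and shows that they can replace forward Lipschitz continuity. Section~\ref{sec:pds} states and proves the three theorems. Section~\ref{sec:app} gives explicit failures of feedback optimization with a linear cost. A planar construction is deferred to the appendix.

\section{Preliminaries \& Foundational Results}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\bbB$ for the closed unit ball and $\nabla$ for the gradient in the state. Smooth means $C^\infty$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$. Balls are centered at the origin.

\subsection{Solutions at regular points}

We consider domains
\[
\calX(t)=\{x\in\bbR^n\mid g(x,t)\le0\},\qquad t\in[0,D],
\]
where $g$ is scalar and both $g$ and $\nabla g$ are locally Lipschitz in $(x,t)$. Vector fields $f(x,t)$ are always bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$.

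We use the definitions of~\cite{source}. For $x\in\calX(t)$, the \emph{temporal tangent cone} $T_x^t\calX$ consists of all limits of $(x_k-x)/\delta_k$ with $\delta_k\to0^+$ and $x_k\in\calX(t+\delta_k)$. The set $\Pi_\calX f(x,t)$ consists of the points of this cone nearest to $f(x,t)$; it is empty at infeasible points. An absolutely continuous curve with $x(t)\in\calX(t)$ for all $t$ is a \emph{Carath\'eodory solution} if $\dot x\in\Pi_\calX f(x,t)$ almost everywhere. It is a \emph{Krasovskii solution} if, almost everywhere,
\[
\dot x\in K[\Pi_\calX f](x,t):=\bigcap_{\eps>0}\cocl\,\Pi_\calX f(x+\eps\bbB,t).
\]

A feasible pair $(x,t)$ is \emph{singular} if $g(x,t)=0$ and $\nabla g(x,t)=0$, and \emph{regular} otherwise. The rank condition of~\cite{source} says that no pair is singular. Where $\nabla g\neq0$ we put $\nu=\nabla g/\|\nabla g\|$. The following facts are standard.

\begin{lemma}\label{lem:reg}
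For a feasible absolutely continuous curve through regular points, both notions of solution are equivalent to
\begin{equation}\label{eq:sweep}
\dot x=f-\lambda\nu,\qquad \lambda\ge0,\qquad \lambda=0\text{ where }g<0,
\end{equation}
almost everywhere. On the boundary, $\lambda\le\|f\|+|\partial_tg|/\|\nabla g\|$. A solution starts at every regular point. While it remains regular, it is unique and depends continuously on its initial state.
\end{lemma}

\begin{proof}
The difference quotients of $g$ in $t$ are locally equi-Lipschitz in $x$. Hence, for almost every $t$, the function $g$ is differentiable at $(x,t)$ for all $x$. Fix such a time. Where $g<0$, both inclusions read $\dot x=f$. At a regular boundary point, $T_x^t\calX$ is the half-space $\langle\nabla g,v\rangle+\partial_tg\le0$, so
\[
\Pi_\calX f=\{f-\lambda^*\nu\},\qquad
\lambda^*=\frac{(\langle\nabla g,f\rangle+\partial_tg)^+}{\|\nabla g\|},
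\]
and $K[\Pi_\calX f]$ is the segment from $f$ to $f-\lambda^*\nu$. Thus Krasovskii solutions satisfy~\eqref{eq:sweep}. Along a feasible curve, the derivative of $g(x(t),t)$ vanishes almost everywhere on $\{g=0\}$. There~\eqref{eq:sweep} forces $\lambda=\lambda^*$, which gives the equivalence and the bound.

The inclusion $\dot x\in f-N_{\calX(t)}(x)$, with $N$ the normal cone, has a solution when the sets are uniformly prox-regular and move Lipschitz continuously~\cite{edmond}. This applies near a regular boundary point, after using a cutoff to replace $g$ by its linearization in $x$ outside a small neighborhood. Finally, $\langle\nu(x,t),y-x\rangle\lesssim\|y-x\|^2$ locally for $x$ on the boundary and $y$ feasible. Two solutions therefore satisfy $\frac{d}{dt}\|x-y\|^2\lesssim\|x-y\|^2$, and Gronwall's lemma applies.
\end{proof}

Since our questions are local, we let trajectories stop when they leave a neighborhood.

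\begin{definition}[Solvability]
The system is \emph{solvable in} a closed ball $B$ if from every $x_0\in\calX(0)$ interior to $B$ there is a Krasovskii solution $x:[0,D']\to B$ with $D'=D$ or $x(D')\in\partial B$.
\end{definition}

\subsection{Lipschitz potentials}

\begin{definition}[Lipschitz potential]
A \emph{Lipschitz potential} of a function $\phi$ on an open ball $\Omega$ is a Lipschitz function $U:\Omega\to\bbR$ such that
\[
\langle\nabla U,\nabla\phi\rangle\ge\|\nabla\phi\|\quad\text{almost everywhere.}
\]
\end{definition}

Kurdyka's desingularization~\cite{kurdyka} achieves this inequality, off the critical level, with a function of $\phi$. That function is in general not Lipschitz, so it gives no control of motion caused by $f$. Our use of $U$ follows the test-function method for bounding the reflection term in Skorokhod problems~\cite{lions}.

\begin{example}\label{ex:quad}
Let $A$ be symmetric and invertible, with smallest singular value $a$. The Lipschitz function $W(\eta)=\langle A\eta,\eta\rangle/\|\eta\|$ satisfies
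\begin{equation}\label{eq:W}
\langle\nabla W,A\eta\rangle=\frac{2\|A\eta\|^2}{\|\eta\|}-\frac{\langle A\eta,\eta\rangle^2}{\|\eta\|^3}\ge a^2\|\eta\|.
\end{equation}
Hence a multiple of $W$ is a Lipschitz potential of the quadratic form $\frac12\langle A\eta,\eta\rangle$.
\end{example}

For the rest of this section we assume:
\begin{itemize}
\item[(P)] For every $t$, the origin is the only critical point of $g(\cdot,t)$ in $\Omega$. One function $U$, with Lipschitz constant $L$, is a potential on $\Omega$ of all the $g(\cdot,t)$.
\end{itemize}

\begin{lemma}\label{lem:length}
Assume (P). Let $x:[t_0,t_1]\to\Omega$ be absolutely continuous with $\dot x=e-\lambda\nu$, where $e$ is integrable, $\lambda\ge0$, and $\lambda=0$ whenever $x$ is in some fixed neighborhood of the origin. Then
\[
\int_{t_0}^{t_1}\lambda\le U(x(t_0))-U(x(t_1))+L\int_{t_0}^{t_1}\|e\|.
\]
\end{lemma}

\begin{proof}
The mollifications $U_\delta$ are $L$-Lipschitz. Since $\nu$ is continuous, $\langle\nabla U_\delta,\nu\rangle\ge1-o(1)$ as $\delta\to0$, uniformly on compact subsets of $(\Omega\setminus\{0\})\times[0,D]$. Integrate the derivative of $U_\delta(x(t))$ and let $\delta\to0$.
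\end{proof}

The next result takes the place of~\cite[Thm~2]{source}. It needs no bound on the speed of the domain.

\begin{prop}\label{prop:exist}
Assume (P). Suppose that the origin is never a local minimum of $g(\cdot,t)$, and that $g(0,t)\ne0$ for almost every $t$. Then, for every $f$, the system is solvable in every closed ball $B\subset\Omega$, and by Carath\'eodory solutions.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:reg}, solutions in $B$ have speed at most some $M(\rho)$ where $\|x\|\ge\rho$. Hence
\begin{equation}\label{eq:modulus}
\|x(t)-x(t')\|\le2\rho+M(\rho)|t-t'|
\end{equation}
for all $\rho>0$. A solution through regular points can therefore be continued until it reaches time $D$, reaches $\partial B$, or converges to a singular point $(0,t)$.

Fix a small $\eps>0$. At a singular point $(0,t)$, choose $y_0$ very close to the origin with $g(y_0,t)<0$, and follow $-\nu(\cdot,t)$ from $y_0$ with $t$ frozen. This curve stays away from the origin because $g$ decreases. Its length inside $\eps\bbB$ is finite by Lemma~\ref{lem:length}, so it reaches a point $y$ with
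\[
\|y\|=\eps,\qquad g(y,t)<0,\qquad U(y)\le U(0)-\eps/2 .
\]
Let $x_\eps$ follow the solution from $x_0$ and jump to such a $y$ at each singular point. There are finitely many jumps, say $N$, because a return to the origin takes time at least $\eps/(2M(\eps/2))$. Stop $x_\eps$ on reaching $\partial B$ or time $D$. Call this time $D_\eps$, and keep $x_\eps$ constant afterwards.

Apply Lemma~\ref{lem:length} on compact intervals that exhaust the times between jumps, and add the decreases of $U$ at the jumps. This gives
\[
\int\lambda+\frac{N\eps}{2}\le\max_BU-\min_BU+LD\sup\|f\|.
\]
The total variation of $x_\eps$ is thus bounded independently of $\eps$. Moreover, $x_\eps$ satisfies~\eqref{eq:modulus} for $\rho\ge\eps$. By the Arzel\`a--Ascoli argument, along some sequence $\eps\to0$ we have $D_\eps\to D'$ and $x_\eps\to x$ uniformly. The limit is continuous, has bounded variation, starts at $x_0$ and is feasible on $[0,D']$. Either $D'=D$ or $x(D')\in\partial B$.

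Near a time $t<D'$ at which $(x(t),t)$ is regular, the $x_\eps$ eventually have no jumps. By continuous dependence, $x$ is a Lipschitz Carath\'eodory solution there. At the remaining times $t<D'$ we have $x(t)=0$ and $g(0,t)=0$, so these times form a null set. Each coordinate of $x$ maps null sets to null sets, is continuous, and has bounded variation. It is absolutely continuous by the Banach--Zarecki theorem.
\end{proof}

\section{Projected Dynamical Systems at Critical Points}\label{sec:pds}

Let $\phi:\bbR^n\to\bbR$ be smooth, with $\phi(0)=0$ and $\nabla\phi(0)=0$.

\begin{definition}[Passability]
The origin is \emph{passable} if there is a closed ball $B$ in which the system with $g(x,t)=\phi(x)-c(t)$ is solvable for every $D$, every $f$, and every Lipschitz $c$ that is nonzero almost everywhere.

It is \emph{robustly passable} if there are $B$ and $\eps>0$ such that the system is solvable in $B$ for every $D$, every $f$, and every $g$ with the following two properties: $\|g(\cdot,t)-\phi\|_{C^2(2B)}\le\eps$ for all $t$, and $2B$ contains no singular point for almost all $t$.
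\end{definition}

In the three theorems below, the solutions constructed are Carath\'eodory solutions, while the counterexamples exclude Krasovskii solutions. The theorems therefore hold for both notions.

\begin{thm}[Characterization]\label{thm:char}
An isolated critical point of a smooth function $\phi$ is passable if and only if it is not a local minimum and $\phi$ has a Lipschitz potential near it.
\end{thm}

To decide whether a potential exists, we look at the directions along which the gradient becomes radial.

\begin{definition}[Two-way direction]
A unit vector $u$ is a \emph{two-way direction} of $\phi$ if, for each sign $\sigma=\pm1$, there are points $x_k\to0$ with
\[
\frac{x_k}{\|x_k\|}\to u\qquad\text{and}\qquad\frac{\nabla\phi(x_k)}{\|\nabla\phi(x_k)\|}\to\sigma u .
\]
\end{definition}

We recall some singularity theory~\cite{agv}. Choose orthonormal coordinates $x=(w,z)$ in which the Hessian at the origin is $\operatorname{diag}(0,A)$ with $A$ invertible. The dimension of $w$ is the \emph{corank}. The equation $\nabla_z\phi=0$ has a local solution $z=\zeta(w)=O(\|w\|^2)$, and
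\[
\psi(w)=\phi(w,\zeta(w))
\]
is the \emph{reduced function}. The critical point is \emph{simple} if it is nondegenerate (type $A_1$), or if a smooth change of coordinates brings $\psi$ to one of the forms
\begin{gather*}
A_k:\ \pm s^{k+1}\ (k\ge2),\qquad D_k:\ sy^2\pm s^{k-1}\ (k\ge4),\\
E_6:\ y^3\pm s^4,\qquad E_7:\ y^3-s^3y,\qquad E_8:\ y^3+s^5 .
\end{gather*}
The subscript is the \emph{Milnor number}, the dimension of $\bbR[[x]]/(\partial_1\phi,\dots,\partial_n\phi)$. By Arnold's classification, every critical point with Milnor number at most seven is simple.

\begin{thm}[Time-varying limits]\label{thm:ade}
Let $\phi$ be real analytic, with an isolated critical point at the origin that is not a local minimum.
\begin{itemize}
\item[(a)] If $\phi$ has a two-way direction, the origin is not passable. If the corank is at most two and there is no such direction, the origin is passable.
\item[(b)] If the critical point is simple, it is passable if and only if its type is not $E_7$.
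\end{itemize}
In particular, the origin is passable whenever its Milnor number is at most six, and six cannot be replaced by seven.
\end{thm}

\begin{thm}[Time-varying shapes]\label{thm:morse}
A critical point of a smooth function is robustly passable if and only if its Hessian is invertible and has a negative eigenvalue.
\end{thm}

\begin{remark}
The requirement that $c\ne0$ almost everywhere cannot be omitted, even for $A_2$. Take $\phi(x)=x^3$, $f=1$ and $x_0=0$. Remove from $[0,1]$ the open intervals of radius $4^{-k}/2$ around the odd multiples of $2^{-k}$, for $k\ge1$. The remaining set $E$ has measure at least $1/2$. Let $c$ be the distance to $E$.

Each $t\in E\setminus\{1\}$ is followed, for large $k$, by a time $t_k\le t+2^{1-k}$ with $c(t_k)^{1/3}\ge(4^{-k}/2)^{1/3}$. Hence $T_0^t\calX=\bbR$, and a Krasovskii solution has $\dot x=1$ almost everywhere on $E$. It also has $\dot x=1$ where $x<0$, so $x\ge0$, and feasibility forces $x=0$ on $E$. Then $\dot x=0$ almost everywhere on $E$. No solution exists on $[0,1]$.
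\end{remark}

\subsection{Proof of Theorem~\ref{thm:char}}

Sufficiency is Proposition~\ref{prop:exist}. If the origin is a local minimum and $c(t)=-t$, no continuous feasible curve starts there. It remains to show that the origin is not passable if there is no potential on any ball. Then $n\ge2$, since $\int_0^x\sgn\phi'$ is a potential when $n=1$.

For large $k$, let $\Omega_k$ be the open ball of radius $2^{-k}$. An \emph{arc} is a compact piece of an integral curve of $-\nu$ in $\Omega_k\setminus\{0\}$. A \emph{chain} from $p$ to $q$ is a finite sequence of arcs. Its length $\ell$ is the sum of their lengths. Its gap $d$ is the sum of the distances from $p$ to the start of the first arc, from the end of each arc to the start of the next, and from the end of the last arc to $q$. Adapting Rockafellar's formula for cyclically monotone maps~\cite{rock}, put
\[
U(p)=\sup\{\ell-2^kd\mid\text{chains from $p$ to $0$}\}.
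\]
This function is either $2^k$-Lipschitz on $\Omega_k$ or identically $+\infty$. Prepending an arc $\gamma$ shows that $U(\gamma(0))\ge h+U(\gamma(h))$. A finite $U$ would therefore be a Lipschitz potential.

Hence there is a chain with $\ell\ge2^kd+1$. Cut it into $\lfloor\ell\rfloor\ge\ell/2$ consecutive chains of length one and a remainder. One of these, $\Gamma_k$, has length one and gap at most $2^{1-k}$.

Given $B$, concatenate the $\Gamma_k$ for $k\ge k_0$, where $\Omega_{k_0}\subset B$. The gap between $\Gamma_k$ and $\Gamma_{k+1}$ is at most $2^{1-k}$, so the total gap is finite. Since $n\ge2$, we can bridge each gap by a path in $\Omega_k\setminus\{0\}$ of at most twice its size. Traverse the bridges at unit speed and the arcs of $\Gamma_k$ at speed $2^k$. This defines a curve $p$ of infinite length on a bounded interval $[0,D)$. As $\|\nabla\phi\|\lesssim2^{-k}$ on $\Omega_k$, the function $\phi\circ p$ is Lipschitz.

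Let $f(t)=\dot p(t)$ on bridges and $f(t)=0$ on arcs. Let $\beta(t)$ be the distance from $t$ to the set of times spent on arcs, and put
\[
c=\phi\circ p+a\beta,\qquad a>0.
\]
On each arc, $c$ is strictly decreasing. On $\{\beta>0\}$, the zero sets for different values of $a$ are disjoint. We can thus choose $a$ so that $c\ne0$ almost everywhere.

The curve $p$ is feasible, avoids critical points and satisfies~\eqref{eq:sweep}. By Lemma~\ref{lem:reg}, every Krasovskii solution from $p(0)$ agrees with $p$ before time $D$. Such a solution can neither reach $\partial B$ nor be absolutely continuous on $[0,D]$.\qed

\subsection{Proof of Theorem~\ref{thm:ade}}

The following proposition is proved in the appendix.

\begin{prop}\label{prop:plane}
A real analytic function of two variables with an isolated critical point at the origin and no two-way direction has a Lipschitz potential near the origin.
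\end{prop}

\emph{A two-way direction excludes a potential.} Let $u$ be such a direction. Apply the curve selection lemma~\cite{bm} to the semianalytic set of triples $(x,x/\|x\|,\nu(x))$. It gives two curves $\gamma_\sigma$, for $\sigma=\pm1$, which are Puiseux series in $r=\|\gamma_\sigma(r)\|$ and satisfy
\[
\gamma_\sigma'(r)\to u,\qquad\nu(\gamma_\sigma(r))\to\sigma u\qquad(r\to0).
\]
Suppose $U$ is a Lipschitz potential. Apply Lemma~\ref{lem:length}, with $\lambda=1$ and $e=o(1)$, to $\gamma_{-1}$ run outward and to $\gamma_{1}$ run inward. We obtain
\[
\sigma\big(U(\gamma_\sigma(r))-U(0)\big)\ge r-o(r).
\]
Thus $U(\gamma_1(r))-U(\gamma_{-1}(r))\ge2r-o(r)$, although the two points are $o(r)$ apart. This is a contradiction, and Theorem~\ref{thm:char} gives the first half of~(a). Pairs of tangent polar curves play a similar role in Henry and Parusi\'nski's obstruction to bi-Lipschitz equivalence~\cite{hp}.

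For later use, note that the derivative of $\phi\circ\gamma_\sigma$ is $(\sigma+o(1))\|\nabla\phi\|$. Since $\phi\circ\gamma_\sigma$ is a nonzero Puiseux series vanishing at $0$,
\begin{equation}\label{eq:radial}
\|x\|\,\|\nabla\phi(x)\|\lesssim\sigma\phi(x)\qquad\text{along }\gamma_\sigma .
\end{equation}

\emph{A potential of $\psi$ yields one of $\phi$.} Put $\eta=z-\zeta(w)$. As $x\to0$,
\[
\nabla_z\phi=A\eta+o(1)\|\eta\|,\qquad\nabla_w\phi=\nabla\psi(w)+o(1)\|\eta\|.
\]
Let $V$ be a Lipschitz potential of $\psi$, and let $U=V(w)+W(\eta)$ with $W$ from Example~\ref{ex:quad}. A term is omitted if its variable has dimension zero. The derivative of $\zeta$ tends to zero, so~\eqref{eq:W} gives, almost everywhere,
\[
\langle\nabla U,\nabla\phi\rangle\ge(1-o(1))\big(\|\nabla\psi\|+a^2\|\eta\|\big).
\]
Since $\|\nabla\phi\|\lesssim\|\nabla\psi\|+\|\eta\|$, a multiple of $U$ is a potential of $\phi$.

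On the graph of $\zeta$ we have $\nabla\phi=(\nabla\psi,0)$. Hence the critical point of $\psi$ is isolated, and a two-way direction $u$ of $\psi$ gives the two-way direction $(u,0)$ of $\phi$. Suppose that the corank is at most two and $\phi$ has no two-way direction. Then $\psi$ has a potential, by Proposition~\ref{prop:plane} in two variables and by the formula $\int_0^w\sgn\psi'$ in one. This completes~(a), and it also settles the types $A_k$.

\emph{Types $D_k$, $E_6$ and $E_8$.} It suffices to show that $\psi$ has no two-way direction. Otherwise there are two curves with a common tangent direction $u$ on which~\eqref{eq:radial} holds for $\psi$, with opposite signs $\sigma$. These properties survive a smooth change of coordinates, so we may use the normal form. Let $H$ be its cubic part.

If $H(u)\ne0$, then $\psi$ has the same sign on both curves, which is impossible. If $H(u)=0$ and $\nabla H(u)\ne0$, the left side of~\eqref{eq:radial} has order $r^3$ and the right side is $o(r^3)$, which is also impossible. In the remaining case $u=(\pm1,0)$ and $H$ is $sy^2$ or $y^3$. Then $y=o(s)$, and~\eqref{eq:radial} gives $y\,\partial_y\psi=o(\psi)$. Thus $H=o(\psi)$, and $\psi$ is asymptotic to the pure power of $s$ in its normal form. Again it has the same sign on both curves, a contradiction.

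\emph{Type $E_7$.} In normal coordinates, $\psi=y^3-s^3y$. These coordinates need not be orthogonal. Let $\kappa=\langle\partial_s,\partial_y\rangle/\langle\partial_s,\partial_s\rangle$, computed at the origin in the Euclidean metric. The equation $\partial_y\psi=\kappa\,\partial_s\psi$ reads
\[
3y^2+3\kappa s^2y-s^3=0 .
\]
For small $s>0$ it has two solutions $y\sim\pm\sqrt{s^3/3}$. Both curves are tangent to $u=\partial_s/\|\partial_s\|$, and along them
\[
d\psi=-3s^2y\,(ds+\kappa\,dy).
\]
At the origin, $ds+\kappa\,dy$ is a positive multiple of $\langle u,\cdot\rangle$. The unit gradient therefore tends to $u$ on one curve and to $-u$ on the other. So $u$ is a two-way direction, and (a) applies.\qed

\subsection{Proof of Theorem~\ref{thm:morse}}

Suppose the Hessian $A$ is invertible and has a negative eigenvalue. Fix a small $\delta>0$. Choose $B=\rho\bbB$ and then $\eps\ll\rho$ so that the Hessian of $g(\cdot,t)$ is within $\delta$ of $A$ on $2B$. Then $g(\cdot,t)$ has exactly one critical point $\xi(t)$ in $2B$. This point is not a local minimum, satisfies $\|\xi(t)\|\le\rho/4$, and is Lipschitz in $t$.

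In the variable $\eta=x-\xi(t)$ we obtain a projected system with vector field $f-\dot\xi$, and $\|\nabla g-A\eta\|\le\delta\|\eta\|$. By~\eqref{eq:W}, a multiple of $W$ is a potential for all $t$. Apply Proposition~\ref{prop:exist} on $\|\eta\|\le3\rho/2$ and stop the solution when $x$ reaches $\partial B$. This proves robust passability.

Conversely, a positive definite Hessian is excluded by $g=\phi+t$ and $x_0=0$. So suppose that the Hessian annihilates a unit vector $e$. We take $f=0$ and shake the state along $e$.

Put $s_k=(2+(-1)^k)/k$ for $k\ge k_0$. In stage $k$, let $s(t)$ move at constant speed from $s_k$ to $s_{k+1}$ in time $k^{-2}$, and then rest for time $k^{-2}$. The total time $D$ is finite, and $p(t)=s(t)e$ has infinite length. During the move, let $a=k^{-2}\sgn\dot s$ and $b=0$. During the rest, interpolate $a$ linearly, and let $b$ be the distance to the ends of the resting interval. For $\alpha\in(0,1)$ define
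\begin{multline*}
g(x,t)=\phi(x)-\phi(p)-\langle\nabla\phi(p)+ae,\,x-p\rangle\\
-b+\alpha(D-t)\|x-p\|^2 .
\end{multline*}
In stage $k$ we have $|s|\lesssim1/k$, $D-t\lesssim1/k$ and $|\dot s|\lesssim k$. The choice of $e$ gives
\[
\Big\|\frac{d}{dt}\nabla\phi(p)\Big\|\lesssim|s\dot s|\lesssim1 .
\]
Hence $g-\phi$ is a quadratic polynomial in $x$ whose coefficients are Lipschitz on $[0,D]$. They tend to zero uniformly as $k_0\to\infty$.

At $x=p(t)$ we have $g=-b$ and $\nabla g=-ae$, and $a$ and $b$ never vanish together before time $D$. Thus $p$ runs through regular points and satisfies~\eqref{eq:sweep} with $\lambda=|\dot s|$. By uniqueness, the system is not solvable in a given ball once $k_0$ is large.

It remains to choose $\alpha$. Let $g_0$ be the function obtained with $\alpha=0$. A point $x\ne p(t)$ is singular only if $\alpha$ is a critical value of
\[
x\mapsto-\frac{g_0(x,t)}{(D-t)\|x-p(t)\|^2}.
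\]
By the theorems of Sard and Fubini, for almost every $\alpha$ this happens only on a null set of times.\qed

\section{Application to Feedback Optimization}\label{sec:app}

The vector field in the proof of Theorem~\ref{thm:char} is tailored to the trajectory. We now show that failure also occurs for the simplest feedback optimizer, the gradient flow of a fixed linear cost. We minimize the coordinate $y$ subject to~\eqref{eq:limit}, so $f=-\partial_y$ is constant. The constraints are
\begin{align*}
\phi_a(s,y)&=y^3-s^3y,\\
\phi_b(s,y,z)&=y^3-s^6y-zs^3y^2 .
\end{align*}
The critical set of $\phi_a$ is the origin, and that of $\phi_b$ is the $z$-axis. Neither function has a local minimum, and zero is the only critical value.

\begin{thm}[Failure with a linear cost]\label{thm:examples}
For each of these constraints and every $\delta>0$, there are $D<\delta$, a $\delta$-Lipschitz limit $c:[0,D]\to[-\delta,\delta]$ with countably many zeros, and an initial state with a unique Krasovskii solution on the compact subintervals of $[0,D)$, such that:
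\begin{itemize}
\item[(a)] for $\phi_a$, the solution has infinite length;
\item[(b)] for $\phi_b$, the solution satisfies $z(t)\to\infty$ as $t\to D$.
\end{itemize}
\end{thm}

\begin{proof}
We build a curve $p$ in $\{s>0\}$ from two kinds of motion. A \emph{drift} has $\dot p=f$. A \emph{stroke} has
\[
\dot p=f-\eps^{-1}\nabla\phi=-\eps^{-1}\nabla G,\qquad G=\phi+\eps y .
\]
With $c=\phi\circ p$, such a curve satisfies~\eqref{eq:sweep} and is the unique solution by Lemma~\ref{lem:reg}. Since $\dot G=-\|\nabla G\|^2/\eps$, a stroke can remain in a region $R$ for a time of at most
\begin{equation}\label{eq:time}
2\eps\,\max_R|G|\,\big/\min_R\|\nabla G\|^2 .
\end{equation}
Each piece used below meets $\{y=0\}$, and $\dot c\ne0$ there. As $c$ is analytic on each piece, it has countably many zeros in all.

(a) For small $r$, take $\eps=r^5$ and
\[
R=\{r\le s\le2r,\ y^2\le s^3-\eps\}.
\]
Here $G=y(y^2-s^3+\eps)$ and $-\nabla G=(3s^2y,\ s^3-3y^2-\eps)$. Treating $|y|\le s^{3/2}/2$ and $|y|\ge s^{3/2}/2$ separately, we find on $R$
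\[
|G|\lesssim r^{9/2},\qquad r^{7/2}\lesssim\|\nabla G\|\lesssim r^3 .
\]
The stroke from $(r,0)$ enters $\{y>0\}$ and has $G<0$ from then on. It is therefore confined to $0<y<\sqrt{s^3-\eps}$, where $s$ increases. By~\eqref{eq:time} it reaches $s=2r$ in time $O(r^{5/2})$. A drift of duration $O(r^{3/2})$ then leads to $(2r,0)$.

Reversing time and the sign of $y$ preserves both kinds of motion, so we can also return to $(r,0)$. Throughout, $|\dot c|\le\|\nabla\phi\|\|\dot p\|\lesssim r^6/\eps=r$.

For $r=2^{-k}$ and $k\ge k_0$, start at $(2r,0)$, make $2^k$ round trips, and move to $(r,0)$. Each stage has length at least two and duration $O(2^{-k/2})$. Taking $k_0$ large proves~(a).

(b) Fix $Z\ge1$. Constants may depend on $Z$, and $r$ is small in terms of $Z$. Take $\eps=r^{11}$ and
\[
R=\{r\le s\le2r,\ |z|\le Z+1,\ y^2-zs^3y\le s^6-\eps\}.
\]
Put $\eta=y/s^3$. On $R$, the variable $\eta$ is bounded and $2+z\eta\ge1$. A stroke satisfies
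\begin{align*}
\eps\dot s&=3s^8\eta(2+z\eta),\qquad\eps\dot z=s^9\eta^2,\\
\eps\dot y&=s^6(1+2z\eta-3\eta^2)-\eps .
\end{align*}
Choose $\eta_0>0$ so that $1+2z\eta-3\eta^2\ge1/2$ when $|\eta|\le\eta_0$ and $|z|\le Z+1$. Treating $|\eta|\le\eta_0$ and $|\eta|\ge\eta_0$ separately gives, on $R$,
\[
|G|\lesssim r^9,\qquad r^8\lesssim\|\nabla G\|\lesssim r^6 .
\]

Consider the stroke through $(r,0,\theta)$ with $|\theta|\le Z$. As in~(a), the sign of $G$ preserves the last inequality in the definition of $R$. It keeps the forward half in $\{y>0\}$ and the backward half in $\{y<0\}$. On both halves $s$ increases away from the starting point, and
\begin{equation}\label{eq:slope}
\frac{dz}{ds}=\frac{s\eta}{3(2+z\eta)}=O(r).
\end{equation}
By~\eqref{eq:time}, both halves reach $s=2r$ within time $O(r^4)$. They do so transversally, at heights $\theta^-\le\theta\le\theta^+$ with $\theta^\pm=\theta+O(r^2)$.

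On the forward half, $\eps\dot\eta\gtrsim r^3$ whenever $\eta\le\eta_0$, while $\eps\dot s\lesssim r^8$. Hence $\eta$ reaches $\eta_0$ when $s=r+O(r^5)$ and stays above it. Now~\eqref{eq:slope} gives
\[
\theta^+-\theta\gtrsim r^2 .
\]

The continuous map $\theta\mapsto\theta^-$ covers $[-Z+1,Z-1]$. From $(2r,0,z)$ with $|z|\le Z-1$, we can thus drift to the backward end of a stroke with $\theta^-=z$ and follow it to $(r,0,\theta)$. Call this a \emph{descent}. Continuing along the stroke and drifting to $(2r,0,\theta^+)$ completes a \emph{round trip}. Both maneuvers take time $O(r^3)$, have $|\dot c|\lesssim r^{12}/\eps=r$, and raise $z$ by a nonnegative amount $O(r^2)$. A round trip raises $z$ by at least a constant times $r^2$. So $z$ can be raised by one in time $O(r)$.

Choose powers of two $r_0>r_1>\cdots$, with $r_j$ sufficiently small in terms of $Z=j+3$ and $\delta$. Stage $j$ starts at $(2r_j,0,z)$ with $z\in[j,j+1]$. Make round trips at scale $r_j$ until $z\ge j+1$, and then descend through successive dyadic scales to $s=2r_{j+1}$. The overshoot and the descents add $O(r_j^2)$ to $z$, so the stage ends with $z\in[j+1,j+2]$. Its duration and its bounds on $|c|$ and $|\dot c|$ are $O(r_j)$, with constants independent of $r_{j+1}$. We can make them smaller than $2^{-j-2}\delta$, which proves~(b).
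\end{proof}

In~\cite{source}, a missing trajectory is interpreted as a lack of control authority. Example~(a) shows that there is another possible cause. From its initial state $(s_0,0)$, move to $y=s_0^{3/2}/2$ and then outward along $y=s^{3/2}/2$ until $\phi_a\le\min c$. The derivative of $\phi_a$ along this path is strictly negative. At a sufficiently high constant speed, the path is therefore feasible, and its endpoint remains feasible thereafter. Bounded effort keeps the state in the domain, yet the projected dynamics have no solution on $[0,D]$.

\section{Conclusion}

For one inequality constraint with an isolated critical point, existence of trajectories under all Lipschitz limits that are almost everywhere noncritical is governed by a Lipschitz potential. The domain itself may recede at unbounded speed. For analytic constraints, and with local minima excluded, the rank condition can be relaxed to Milnor number six when only the limit varies. It can be relaxed to Milnor number one when the shape varies too. Both bounds are sharp.

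We have not treated several simultaneous constraints, and we have no finite test for a potential in corank three or more. Whether an $E_7$ point occurs in a realistic power network is also left open.

\appendix[Proof of Proposition~\ref{prop:plane}]

Write the function as $\psi=\psi(0)+r^dh(\theta)+O(r^{d+1})$ in polar coordinates, where $d\ge2$ and $h$ is a nonzero trigonometric polynomial. Put $\nu=\nabla\psi/\|\nabla\psi\|$ and $m=\sqrt{h^2+h'^2}$. The set $\Sigma$ of directions where $m=0$ is finite. We combine two functions, one that works away from $\Sigma$ and one that works near it.

\begin{lemma}\label{lem:U0}
The Lipschitz function $U_0=rh(\theta)$ satisfies
\[
\langle\nabla U_0,\nu\rangle\ge m(\theta)/d-o(1)
\]
as $r\to0$, uniformly in $\theta$.
\end{lemma}

\begin{proof}
In the orthonormal polar frame, $\nabla U_0=(h,h')$ and $\nabla\psi=r^{d-1}\big((d\,h,h')+O(r)\big)$. By compactness it suffices to consider sequences with $r\to0$ and $\theta\to\theta_0$. If $\theta_0\in\Sigma$, both $\langle\nabla U_0,\nu\rangle$ and $m$ tend to zero. Otherwise the inner product tends to the value at $\theta_0$ of
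\[
\frac{d\,h^2+h'^2}{\sqrt{d^2h^2+h'^2}}\ge\frac md .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:U1}
There are a Lipschitz function $U_1$ near the origin and $\delta>0$ such that $\langle\nabla U_1,\nu\rangle\ge1/4$ at almost every point with $r<\delta$ and direction within $\delta$ of $\Sigma$.
\end{lemma}

\begin{proof}
Fix $u\in\Sigma$, and take orthonormal coordinates $(s,y)$ with $u=(1,0)$. Let $N$ be the compact set of limits of $\nu$ along sequences that approach the origin in direction $u$. Since $u$ is not two-way, there is a sign $\sigma$ with $-\sigma u\notin N$. On the part of $N$ where $\sigma\nu_s\le1/2$, the component $|\nu_y|$ is then bounded away from zero. For large $K$,
\begin{equation}\label{eq:N}
\sigma\nu_s+K|\nu_y|\ge1/2\qquad\text{on }N .
\end{equation}

The analytic function $\partial_y\psi$ is not identically zero, because the critical point is isolated. Near the origin its zero set consists of finitely many Puiseux half-branches. In a sufficiently small and narrow sector around $u$, only those tangent to $u$ remain. They are disjoint graphs $y=y_j(s)$ with $y_j'(s)\to0$. On this sector define
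\[
V(s,y)=\int_0^y\sgn\partial_y\psi(s,\tau)\,d\tau .
\]
This function is continuous. On each region cut out by the graphs, it equals $\pm y$ plus a fixed linear combination of the $y_j(s)$. Hence $V$ is Lipschitz, and almost everywhere
\[
\partial_yV=\sgn\partial_y\psi,\qquad\partial_sV=o(1).
\]
The function $U_u=\sigma s+KV$ therefore satisfies
\[
\langle\nabla U_u,\nu\rangle=\sigma\nu_s+K|\nu_y|+o(1).
\]
By~\eqref{eq:N}, this is at least $1/4$ on a smaller sector.

Choose smooth angular cutoffs $\chi_u$, with disjoint supports inside the original sectors, that equal one near $u$. Since $|U_u|\lesssim r$ and $\|\nabla\chi_u\|\lesssim1/r$, the function $U_1=\sum_{u\in\Sigma}\chi_uU_u$ is Lipschitz. It has the required property for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Let $L_1$ be the Lipschitz constant of $U_1$. Let $m_0>0$ be a lower bound for $m$ on the directions at distance at least $\delta$ from $\Sigma$. Choose $M$ with $Mm_0/d\ge L_1+1$, and put $U=U_1+MU_0$.

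Near $\Sigma$, the two lemmas give $\langle\nabla U,\nu\rangle\ge1/4-o(1)$ almost everywhere. Elsewhere, Lemma~\ref{lem:U0} gives $\langle\nabla U,\nu\rangle\ge1-o(1)$ almost everywhere. Thus $8U$ is a Lipschitz potential on a small ball.
\end{proof}

\end{document}
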